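\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\com}{\mathrm{com}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Hyp}{\mathcal{H}}

\title{A Sauer--Shelah lemma for transformed product distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a model of Daskalakis, Diakonikolas and Servedio, a learner sees samples of
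$f(X)$, where $f$ is known and $X$ consists of $n$ independent bits with
unknown means. They showed that the sum of the bits can be learned from a
number of samples independent of $n$. They asked which other $f$ behave in
this way, and whether an analogue of the VC dimension governs the sample
complexity.

We prove an analogue of the Sauer--Shelah lemma that holds for \emph{every}
$f$: if few samples suffice, even for a computationally unbounded learner,
then each distribution $f(X)$ is concentrated on few outcomes. Hence every
transformation that is learnable from $\poly(1/\eps)$ samples is learnable, for
fixed $\eps$, in time quasi-polynomial in $n$. If $\tilde O(1/\eps^2)$ samples
suffice, the time improves to $n^{\poly(\log\log n)}$. The quasi-polynomial
bound is the right one. Assuming one-way functions, we construct an efficiently
computable $f$ that is learnable from $\poly(1/\eps)$ samples but not in
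polynomial time.

We use the lemma to give complexity measures for $f$ that determine, up to a
polynomial and factors of $\log n$, its sample complexity under censoring and
its sample complexity under independent priors.
\end{abstract}

\section{Introduction}

We study how hard it is to learn a product distribution that is observed only
through a known function. The model is due to Daskalakis, Diakonikolas and
Servedio \cite{DDS11}. Fix a transformation $f:\{0,1\}^n\to\Omega$. For
$p\in[0,1]^n$, let $f(p)$ be the distribution of $f(X)$, where the bits $X_i$
are independent and $\E[X_i]=p_i$. The learner receives independent samples
from $f(p)$ for an unknown $p$. With probability $9/10$ it must output a
distribution within total variation distance $\eps$ of $f(p)$. We write
$m_f(\eps)$ for the least positive number of samples with which this can be
done, with no limit on the running time or on the form of the hypothesis.

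It is shown in \cite{DDS11} that $m_f(\eps)=\tilde O(n/\eps^2)$ for every $f$,
and that a linear form with weights at most $n$ can need $\Omega(n)$ samples.
The main result there is that $\poly(1/\eps)$ samples suffice for
$f(x)=\sum_i x_i$. That paper ends with two questions. What necessary or
sufficient conditions on $f$ make $m_f$ independent of $n$? Is there a measure
of $f$ that controls $m_f$, as the VC dimension controls PAC learning?

We give a necessary condition that applies to all $f$, and we show that it has
algorithmic consequences. It is stated in terms of the \emph{width} of $f$,
\[
 w_f(\eps)=\max_{p\in[0,1]^n}\ \log\ \min\bigl\{|S| : S\subseteq\Omega,\
 f(p)(S)\ge 1-\eps\bigr\}.
\]
The Sauer--Shelah lemma \cite{Sau72,She72} says that a concept class of VC
dimension $d$ realizes only $n^{O(d)}$ patterns on $n$ points. Our main theorem
says, in the same spirit, that a transformation of small sample complexity has
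small width.

\subsection{Motivation, examples, and earlier work}

The learner for sums in \cite{DDS11} uses constantly many samples and is also
efficient. We ask whether the first property forces the second. For general
classes of distributions it does not. Following Kearns et al.\ \cite{KMR94},
consider the distribution of $(u,F_s(u))$, where $u$ is a long uniform string
and $F_s$ is a pseudorandom function with long outputs. A few samples typically
determine the function, yet no efficient learner can generate a new sample.

This example does not carry over to our model. The transformation
$f(s,u)=(u,F_s(u))$ must be learned for \emph{all} biases of the bits of $u$,
and that takes many samples. One could try to produce $u$ from the input bits
by an extractor that hides their biases. Our results say how far this can go.
With $\poly(1/\eps)$ sample complexity, one can produce polylogarithmically
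many random bits and no more.

\smallskip
\noindent{\bf Examples:}
Two examples show what one cannot hope to prove. First, the hard linear form of
\cite{DDS11} takes $O(n^2)$ values, so its width is $O(\log n)$. Small width is
therefore not a sufficient condition for small sample complexity.

Second, split the input into $\sqrt n$ blocks of length $\sqrt n$. Let $f$
output the list of block values if every block is constant, and $\bot$
otherwise. Every $f(p)$ is within $\sqrt n\,2^{-\sqrt n}$ of a distribution on
two points, and $m_f(\eps)=\poly(1/\eps)$. Yet the family contains
$2^{\sqrt n}$ point masses. So small sample complexity bounds neither the
range of $f$ nor the size of a cover of the family.

\smallskip
\noindent{\bf Earlier work:}
The work that followed \cite{DDS11} concentrated on sums. Sums of Bernoullis
are learnable from $\tilde O(1/\eps^2)$ samples \cite{DDS12}, and the optimal
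bound is known \cite{DKS16}. De, Long and Servedio \cite{DLS18} showed that for
sums of variables with a common finite support, $\poly(1/\eps)$ samples suffice
for supports of size three but not for supports of size four. We know of no
earlier bound on the width or the running time in terms of $m_f$ that holds for
all $f$.

For general classes, covers give upper bounds on the sample complexity
\cite{Yat85,DL01}. Matching lower bounds are known under conditions such as
bounded density ratios \cite{YB99}, which fail here. Lechner and Ben-David
\cite{LB23} showed that no single accuracy-independent dimension determines the
sample complexity of all classes. Ben-David, Bie, Kamath and Lechner
\cite{BBKL23} showed that a class can be learnable merely because a rare
outcome names the target. Our measures depend on $\eps$ and our bounds depend
on $\log n$, so they are consistent with both results.

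\subsection{Results and techniques}

Throughout, $\eps\in(0,1/2]$ and
\[
 L=L(n,\eps)=\lceil 2\log_2(8n/\eps)\rceil .
\]

\noindent{\bf Few samples force few outcomes.}
Our main result is the following.

\begin{theorem}[Width bound for any $f$]\label{thm:width}
For every $f:\{0,1\}^n\to\Omega$,
\[
 w_f(\eps)=O\Bigl(m_f\bigl(\tfrac{\eps}{100L}\bigr)\cdot L\log^2(L/\eps)\Bigr).
\]
\end{theorem}

When $f$ is learnable at nearly the parametric rate $1/\eps^2$, a finer
argument gives a bound that is almost linear in $\log n$.

\begin{theorem}[Width bound at the parametric rate]\label{thm:sharp}
Fix $k\ge0$. Let $D\ge1$, and suppose that
$m_f(\alpha)\le D\log^k(2/\alpha)/\alpha^2$ for all $\alpha\in(0,1/2]$. Then
\[
 w_f(\eps)=O_k\Bigl(\frac{DL}{\eps}\,\log^{k+16}\frac{DL}{\eps}\Bigr).
\]
\end{theorem}

For fixed $\eps$ this gives $n^{D\cdot\poly(\log D,\,\log\log n)}$ outcomes,
close to the form of the Sauer--Shelah bound. Neither main factor can be
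dropped. The identity map on $D$ bits has width $\Omega(D)$, and the sum of $n$
bits has width $\Omega(\log n)$.

A distribution with few outcomes is learned by its empirical distribution. We
obtain the following, where reading or copying one outcome counts as one step.

\begin{corollary}[Few samples imply fast learning]\label{cor:time}
If $m_f(\eps)\le\poly(\log n,1/\eps)$, then $f$ is learnable in time
$\exp(\poly(\log n,1/\eps))$. If $m_f(\eps)=\tilde O(1/\eps^2)$, then for each
fixed $\eps$ it is learnable in time $n^{\poly(\log\log n)}$. The algorithm
outputs a sampler for its hypothesis and never evaluates $f$.
\end{corollary}

The fast algorithm may use many more samples than $m_f(\eps)$. Its hypothesis
need not have the form $f(\hat p)$.

To prove Theorem~\ref{thm:width} we write each bit as the sign of a Gaussian
and reveal the Gaussians gradually, as in stochastic localization \cite{Eld13}.
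Every conditional law of the output is again of the form $f(p')$, so the
learner must succeed on all of them. A learner with $M$ samples cannot follow a
random shift of variance $1/M$, so such a shift must leave the output law
almost unchanged. Hypercontractivity then shows that a shift of variance $1$
typically changes the log-likelihood of the output by at most about $M$. After
$L$ such shifts, at successively finer scales, the output is determined.

The infinitesimal counterpart of the hypercontractive step is Efroimovich's
bound on mutual information by Fisher information (see \cite{ALPC19}). We
cannot use that bound, because a guarantee in total variation does not control
rare outcomes that carry much information.

\medskip
\noindent{\bf Quasi-polynomial time is necessary.}
Theorem~\ref{thm:width} evaluates $m_f$ at accuracy about $\eps/\log n$, so it
gives a superpolynomial number of outcomes even if $m_f$ does not depend on
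$n$. This loss cannot be avoided.

\begin{theorem}[Constantly many samples do not imply polynomial time]
\label{thm:lower}
Fix an integer $c\ge2$.
\begin{itemize}
\item[(i)] There are transformations $f$, computed by polynomial-size circuits,
with $m_f(\eps)\le(2/\eps)^{O(c)}$ for all $n$ and $\eps$, and with
$w_f(1/4)=\Omega(\log^c n)$.
\item[(ii)] Suppose there are one-way functions secure against polynomial-size
circuits. Then there are transformations, computed by polynomial-size circuits,
with sample complexity $(2/\eps)^{O(c)}$ for which no polynomial-time algorithm
outputs a sampler of accuracy $1/10$. If the one-way functions are secure
against circuits of size $2^{n^{\Omega(1)}}$, then time $2^{\Omega(\log^c n)}$
is necessary.
\end{itemize}
\end{theorem}

Under the stronger assumption, for large constant $c$, the hardest
transformations of sample complexity $(2/\eps)^{c}$ therefore take time
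$\exp((\log n)^{\Theta(c)})$ at constant accuracy.

\medskip
\noindent{\bf Complexity measures for $f$.}
For $S\subseteq\Omega$, define the \emph{censored} transformation $f_S$ by
$f_S(x)=f(x)$ if $f(x)\in S$, and $f_S(x)=\bot$ otherwise, where $\bot$ is a
new symbol. Let $m_f^*(\eps)=\max_S m_{f_S}(\eps)$. Censoring prevents a learner
from relying on rare outcomes that name the target. Let $N(f_S,\eps)$ be the
size of a smallest $\eps$-cover of the family $\{f_S(p)\}_p$. This is the
analogue of the number of patterns that a concept class realizes on $S$.

\begin{definition}\label{def:dim}
The \emph{growth dimension} $\dim_f(\eps)$ is the least integer $d\ge1$ such
that $w_f(\eps)\le d$ and $N(f_S,\eps)\le(|S|+1)^d$ for every
$S\subseteq\Omega$.
\end{definition}

\begin{theorem}[Growth dimension and censoring]\label{thm:dim}
Let $\eps'=\eps/(100L)$. For every $f$,
\[
 \dim_f(\eps)=O\bigl(m_f^*(\eps')\,L\log^2(L/\eps)\bigr)
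 \qquad\text{and}\qquad
 m_f^*(\eps)=\tilde O\bigl(\dim_f(\eps')^2L^2/\eps^2\bigr).
\]
\end{theorem}

For $f$ itself we obtain a characterization on average. An \emph{independent
prior} is a distribution of $p$ under which $p_1,\dots,p_n$ are independent.
Let $\bar m_f(\eps)$ be the least $m\ge1$ such that, for every independent
prior, some learner with $m$ samples has expected error at most $\eps$. Let
$R_f(\eps)$ be the least integer $R\ge1$ such that, for every independent
prior, some set of at most $e^R$ distributions has expected distance at most
$\eps$ from $f(p)$.

\begin{theorem}[Covers and independent priors]\label{thm:prior}
For every $f$ we have $\bar m_f(4\eps)=O(R_f(\eps)/\eps^2)$. Conversely, let
$D\ge2$ and $c\ge1$. If $\bar m_f(\alpha)\le(D/\alpha)^c$ for all
$\alpha\in(0,1/2]$, then $R_f(\eps)\le(DL/\eps)^{O(c^2)}$.
\end{theorem}

Under independent priors, then, the cover-based algorithm of \cite{DDS11} is
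optimal for every $f$ up to a polynomial and factors of $\log n$. The second
example above shows that this fails in the worst case. We do not obtain a
characterization of the worst-case quantity $m_f$ itself.

Finally, it is conjectured in \cite{DDS11} that bounded locality is sufficient
for efficient learning. Standard cryptographic tools rule this out (see
Appendix~\ref{ap:local}).

\begin{observation}\label{obs:local}
If there are pseudorandom functions in $NC^1$, then there are transformations
$f:\{0,1\}^n\to\{0,1\}^n$, each of whose output bits depends on at most four
input bits, for which no polynomial-time algorithm outputs a sampler of
accuracy $1/10$.
\end{observation}

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural unless a base is shown. We take $\Omega$ to be the range
of $f$, so it is finite. We use the total variation distance
$\dtv(P,Q)=\frac12\sum_y|P(y)-Q(y)|$ and the Hellinger distance, given by
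$\dH(P,Q)^2=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. The square $\dH^2$ is convex,
and it is at most the Kullback--Leibler divergence. ``Close'' always refers to
$\dtv$. A \emph{$\delta$-cover} of a family is a subfamily that contains a
distribution $\delta$-close to each member.

\medskip
\noindent{\bf Hypothesis selection.}
We use the following standard facts; see \cite[Chapters 6 and 7]{DL01} and
\cite{DDS11}. Suppose that we are given $N\ge2$ candidate distributions, and
that the best of them is at distance $\Delta$ from the target. If
$\Delta\le\delta$, a \emph{tournament} on $O(\delta^{-2}\log N)$ samples selects
a $6\delta$-close candidate with probability $0.99$. The minimum distance
estimate on $m$ samples has expected error at most
$3\Delta+O(\sqrt{(\log N)/m})$. Rounding each $p_i$ down to a multiple of
$\delta/n$ gives a $\delta$-cover of $\{f(p)\}_p$ of size at most
$(2n/\delta)^n$. This yields the generic bound
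$m_f(\eps)=O(n\log(n/\eps)/\eps^2)$.

Confidence can be amplified by running a learner several times and returning a
hypothesis that is $2\alpha$-close to most of the hypotheses obtained. In this
way $O(m_f(\alpha)\log(1/\beta))$ samples give error at most $3\alpha$ except
with probability $\beta\le1/2$. In particular,
\begin{equation}\label{eq:boost}
 \bar m_f(4\alpha)=O(m_f(\alpha)\log(1/\alpha)).
\end{equation}

\noindent{\bf Gaussian inequalities.}
Let $G,G'$ be standard Gaussian vectors with coordinatewise correlation
$\rho\in[0,1]$, and let $G''$ be an independent standard Gaussian vector. We
use four standard facts; see \cite{OD14,BLM13}.
\begin{itemize}
\item[(G1)] For every Borel set $B$,
$\Pr[\ind_B(G)\ne\ind_B(G')]\ge(1-\rho)\Pr[\ind_B(G)\ne\ind_B(G'')]$.
\item[(G2)] (Hypercontractivity.) For all $u,u'\ge0$,
$\E[u(G)u'(G')]\le\|u\|_{1+\rho}\|u'\|_{1+\rho}$.
\item[(G3)] If $u$ is $\kappa$-Lipschitz, then $\mathrm{Var}\,u(G)\le\kappa^2$,
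$\log\E e^{u(G)}\le\E u(G)+\kappa^2/2$, and
$\Pr[|u(G)-\E u(G)|\ge t]\le2e^{-t^2/(2\kappa^2)}$.
\item[(G4)] If $\Pr[G\in B]=q$, then
$\|\E[G\,\ind_B(G)]\|_2\le q\sqrt{2\log(1/q)}$.
\end{itemize}

\noindent{\bf Perturbations.}
For $\theta\in\R^n$ and $v>0$, let $P_{\theta,v}$ be the law of $f(X)$, where
$X_i=\ind[\theta_i+\sqrt v\,G_i>0]$. Thus $P_{\theta,v}=f(p)$ with
$p_i=\Phi(\theta_i/\sqrt v)$, where $\Phi$ is the normal distribution function.
It gives positive mass to every point of $\Omega$.

\begin{definition}
A \emph{$\delta$-perturbation} is specified by a center $z\in\R^n$ and a
variance $v>0$. Draw $\theta=z+\sqrt{\delta v}\,G$, and then draw $Y$ from
$P_\theta:=P_{\theta,v}$. The marginal law of $Y$ is
$\bar P:=\E P_\theta=P_{z,(1+\delta)v}$. The \emph{information} of the
perturbation is the random variable $\iota=\log(P_\theta(Y)/\bar P(Y))$. We set
\[
 \tau(\delta)=\sup_{z,v}\Pr[\iota>\log2].
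\]
\end{definition}

\section{Few samples force few outcomes}\label{sec:width}

In this section we prove Theorem~\ref{thm:width}. We show first that small
perturbations carry almost no information. We then bound the information of
large perturbations, and finally write the output as the result of $L$ of them.

\subsection{Learning implies stability}

\begin{lemma}\label{lem:stable}
If $M=\bar m_f(\alpha)$, then $\tau(1/M)\le8\alpha$.
\end{lemma}

\begin{proof}
Fix a $\delta$-perturbation with $\delta=1/M$. The coordinates of $\theta$ are
independent, so they induce an independent prior on $p$. Take a learner with
$M$ samples and expected error at most $\alpha$ for this prior. Generate its
samples from the signs of the vectors $Z_t=\theta+\sqrt v\,G_t$, where
$G_1,\dots,G_M$ are independent standard Gaussian vectors. Let $\Hyp$ be its
hypothesis.

Draw $\theta'$ afresh from the conditional law of $\theta$ given
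$Z_1,\dots,Z_M$. The pairs $(\theta,\Hyp)$ and $(\theta',\Hyp)$ have the same
law, so $\E\,\dtv(P_\theta,P_{\theta'})\le2\alpha$. The vectors $\theta$ and
$\theta'$ are jointly Gaussian with coordinatewise correlation
$M\delta/(1+M\delta)=1/2$.

Let $\theta''$ be an independent copy of $\theta$. Apply (G1) to the superlevel
sets of $\theta\mapsto P_\theta(y)$ and integrate over the level. Together with
Jensen's inequality, this gives
\[
 \E|P_\theta(y)-P_{\theta'}(y)|\ \ge\ \tfrac12\E|P_\theta(y)-P_{\theta''}(y)|
 \ \ge\ \tfrac12\E|P_\theta(y)-\bar P(y)|.
\]
Summing over $y$ yields $\E\,\dtv(P_\theta,\bar P)\le4\alpha$. The lemma
follows, because the set $\{y:P_\theta(y)>2\bar P(y)\}$ has $P_\theta$-mass at
most $2\dtv(P_\theta,\bar P)$.
\end{proof}

\subsection{From small perturbations to large ones}

A large perturbation is a sum of many small ones, but we cannot afford a union
bound over them. The next lemma shows that it is enough to control the last
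one.

\begin{lemma}\label{lem:amplify}
Let $\iota$ be the information of a $\delta$-perturbation. For all
$\lambda\ge1$ and $\beta\in(0,1]$,
\[
 \Pr[\iota>4\lambda\log(2/\beta)]\le\beta+\tau(\delta/\lambda).
\]
\end{lemma}

\begin{proof}
Let $\rho=\sqrt{1-1/\lambda}$. Write $G=\rho A+\lambda^{-1/2}A'$ with $A,A'$
independent standard Gaussian vectors, and let $Q_A=\E[P_\theta\mid A]$. For
$y\in\Omega$ put
\[
 g_y=Q_A(y)/\bar P(y),\qquad r_y=P_\theta(y)/\bar P(y).
\]
These are positive functions of $A$ and of $G$ respectively, and each has mean
$1$. Let $s=1/(1+\rho)$. By (G2) we have $\E[g_y^sr_y^s]\le1$. Therefore
\[
 \E\bigl[g_Y^s\,r_Y^{s-1}\bigr]=\sum_y\bar P(y)\,\E[g_y^sr_y^s]\le1,
\]
and so $g_Y^sr_Y^{s-1}\le1/\beta$ except with probability $\beta$.

Given $A$, the pair $(\theta,Y)$ is a $(\delta/\lambda)$-perturbation whose
marginal law is $Q_A$. Hence $r_Y\le2g_Y$ except with probability
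$\tau(\delta/\lambda)$. When both inequalities hold, $r_Y^{2s-1}\le2/\beta$.
It remains to note that $\iota=\log r_Y$ and
$2s-1=(1-\rho^2)/(1+\rho)^2\ge1/(4\lambda)$.
\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:width}}

\begin{lemma}\label{lem:chain}
For every $p\in(0,1)^n$ there are random variables $\iota_1,\dots,\iota_L$ with
the following properties. The law of each $\iota_j$ is a mixture of laws of the
information of $1$-perturbations. If $\Pr[\sum_j\iota_j>t]\le\eps/2$, then
$f(p)$ puts mass at least $1-\eps$ on at most $2e^t$ outcomes.
\end{lemma}

\begin{proof}
Let $\theta_0=(\Phi^{-1}(p_i))_i$ and $\theta_j=\theta_{j-1}+2^{-j/2}G_j$, with
independent standard Gaussian vectors $G_j$. Put $P_j=P_{\theta_j,2^{-j}}$, so
that $P_0=f(p)$, and draw $Y$ from $P_L$. Given $\theta_0,\dots,\theta_j$, the
law of $Y$ is $P_j$. Thus, given $\theta_{j-1}$, the pair $(\theta_j,Y)$ is a
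$1$-perturbation, and its information is $\iota_j=\log(P_j(Y)/P_{j-1}(Y))$.
Telescoping gives
\[
 \log\frac1{P_0(Y)}=\sum_{j=1}^L\iota_j+\log\frac1{P_L(Y)}.
\]

To bound the last term, generate $Y=f(X)$ and $Y'=f(X')$ independently given
$\theta_L$. The bits $X_i$ and $X_i'$ are the signs of $U+V$ and $U-V$, where
$U$ and $V$ are independent Gaussians, $\mathrm{Var}\,U\ge1/2$, and $V$ is
centered with variance $2^{-L-1}$. Hence
\[
 \Pr[X_i\ne X_i']\le\Pr[|U|\le|V|]\le2\E|V|/\sqrt\pi\le2^{-L/2}.
\]
It follows that
\[
 \Pr[P_L(Y)<1/2]\le2\E[1-P_L(Y)]=2\Pr[Y\ne Y']\le2n2^{-L/2}\le\eps/4 .
\]
So the set $\{y:P_0(y)\ge e^{-t}/2\}$ has mass at least $1-\eps$. It has at
most $2e^t$ elements.
\end{proof}

Since $\Omega$ is finite, the set of $p$ for which $f(p)$ puts mass at least
$1-\eps$ on at most $2e^t$ outcomes is closed. To bound the width it therefore
suffices to consider $p\in(0,1)^n$.

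Let $\alpha=\eps/(25L)$ and $M=\bar m_f(\alpha)$. Apply Lemma~\ref{lem:amplify}
with $\delta=1$, $\lambda=M$ and $\beta=\alpha$. By Lemma~\ref{lem:stable}, each
$\iota_j$ exceeds $4M\log(2/\alpha)$ with probability at most $9\alpha$. As
$9\alpha L\le\eps/2$, Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:width}
 w_f(\eps)=O\Bigl(\bar m_f\bigl(\tfrac{\eps}{25L}\bigr)\cdot L\log(L/\eps)\Bigr).
\end{equation}
Combining this with \eqref{eq:boost} proves Theorem~\ref{thm:width}. \qed

\section{A sharper bound at the parametric rate}\label{sec:sharp}

The proof of Lemma~\ref{lem:stable} in effect shows the learner the Gaussian
vectors behind its samples. This is wasteful when only a small fraction of the
outputs is informative. To prove Theorem~\ref{thm:sharp} we account for the
information in the outputs themselves. Let
\[
 h(\delta)=\sup_{z,v}\E\,\dH(P_\theta,\bar P)^2,
\]
where the supremum is over $\delta$-perturbations. Since
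$(1-2^{-1/2})^2>1/12$, we have $\tau(\delta)\le12h(\delta)$.

\begin{lemma}\label{lem:hellinger}
Assume the hypothesis of Theorem~\ref{thm:sharp}, and let $c=k+14$. Then
$h(\delta)=O_k(D\delta\log^c(e/\delta))$ for all $\delta\in(0,1]$.
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:hellinger}}

We outline the argument first. We choose a perturbation for which the claimed
bound is nearly worst. Then we show that an accurate hypothesis for it requires
much information about $\theta$. The extremal choice limits the information in
each sample, and comparing the two bounds proves the lemma.

By data processing for the Kullback--Leibler divergence,
\begin{equation}\label{eq:lip}
 \dH(P_\theta,P_{\theta'})^2\le\|\theta-\theta'\|_2^2/(2v).
\end{equation}
By convexity this gives $h(\delta)\le n\delta$. Hence
\[
 \Gamma=\sup_{0<\delta\le1}\frac{h(\delta)}{\delta\log^c(e/\delta)}
\]
is finite. Suppose for a contradiction that $\Gamma\ge C_0D$, where $C_0$ is a
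large constant depending on $k$. Fix $\delta$ and a $\delta$-perturbation such
that, with $\Lambda=\log(e/\delta)$,
\begin{equation}\label{eq:eta}
 \eta:=\E\,\dH(P_\theta,\bar P)^2\ \ge\ \tfrac12\Gamma\delta\Lambda^c
 \ \ge\ \tfrac12C_0D\delta\Lambda^c .
\end{equation}
As $\eta\le2$, we have $\delta\le4/C_0$. So we may assume that $\Lambda$ exceeds
any constant depending on $k$, and we use this to absorb constants into powers
of $\Lambda$.

\medskip
\noindent{\bf Step 1: A set that separates $P_\theta$ from $\bar P$.}
By \eqref{eq:lip}, $\dH(P_\theta,\bar P)$ is a $\sqrt\delta$-Lipschitz function
of $G$. Since $\eta\ge100\delta$, (G3) and Chebyshev's inequality show that
$\dH(P_\theta,\bar P)^2\ge\eta/2$ with probability at least $1/2$. For such a
$\theta$, put $r(y)=|P_\theta(y)-\bar P(y)|/(P_\theta(y)+\bar P(y))$. Then
\[
 \sum_y r(y)^2\,(P_\theta(y)+\bar P(y))\ \ge\ \dH(P_\theta,\bar P)^2\ \ge\ \eta/2.
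\]
The points with $r(y)\le\sqrt\eta/4$ contribute at most $\eta/8$. Group the
other points by the sign of $P_\theta(y)-\bar P(y)$ and by the power of two $a$
with $a<r(y)\le2a$. There are $O(\Lambda)$ groups, so one of them contributes
$\Omega(\eta/\Lambda)$.

A second use of the pigeonhole principle gives one value $a\le1/2$ and a set
$\mathcal G$ with $\Pr[\theta\in\mathcal G]\ge\Lambda^{-2}$, such that every
$\theta\in\mathcal G$ has a set $A\subseteq\Omega$ with
\begin{equation}\label{eq:test}
 |P_\theta(A)-\bar P(A)|\ge a\omega
 \quad\text{and}\quad a^2\omega\ge\eta/\Lambda^2,
 \qquad\text{where }\omega=P_\theta(A)+\bar P(A).
\end{equation}
In particular $\omega\ge\delta$ and
$a^2\ge\eta/(2\Lambda^2)\ge\delta\Lambda^{12}$. Set
$\alpha=\eta/(20a\Lambda^2)$. Then $\delta\le\alpha\le a\omega/20\le1/20$.

\medskip
\noindent{\bf Step 2: No fixed hypothesis is likely to be accurate.}
We claim that for every distribution $\Hyp$,
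\begin{equation}\label{eq:ball}
 \Pr[\theta\in\mathcal G\text{ and }\dtv(P_\theta,\Hyp)\le\alpha]
 \le\exp\bigl(-a^2/(\delta\Lambda^2)\bigr).
\end{equation}
Suppose that this event contains a point $\theta^*$, and take $A$ and $\omega$
from \eqref{eq:test} for $\theta^*$. Consider $u=\log(q+\omega)$ as a function
of $G$, where $q=P_\theta(A)$. Differentiating the Gaussian density and using
(G4) gives $\|\nabla q\|_2\le q\sqrt{2\delta\log(1/q)}$. As $\omega\ge\delta$,
\[
 \|\nabla u\|_2^2\le\frac{2\delta q^2\log(1/q)}{(q+\delta)^2}\le2\delta\Lambda .
\]
By Jensen's inequality and (G3), the number
$\log\E e^u=\log(\bar P(A)+\omega)$ is within $\delta\Lambda\le a/10$ of $\E u$.

Every $\theta$ in the event satisfies
$|P_\theta(A)-P_{\theta^*}(A)|\le2\alpha\le a\omega/10$. So the numbers
$P_\theta(A)+\omega$ and $\bar P(A)+\omega$ are both at most $2.1\omega$, and
they differ by at least $0.9a\omega$. Their logarithms differ by at least
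$0.4a$, and hence $|u-\E u|\ge0.3a$. By (G3) this has probability at most
$2\exp(-0.09a^2/(4\delta\Lambda))$, which proves \eqref{eq:ball}.

\medskip
\noindent{\bf Step 3: The samples carry little information.}
Let $M=\lceil Da^2\Lambda^{k+5}/\eta^2\rceil$. By the hypothesis on $m_f$ and
amplification, some learner with $M$ samples has error at most $\alpha$ except
with probability $\Lambda^{-3}$. Put $x=M\eta$. From
$a^2\ge\eta/(2\Lambda^2)$ and \eqref{eq:eta} we get
\begin{equation}\label{eq:x}
 1\le x\le2Da^2\Lambda^{k+5}/\eta\le1/\delta .
\end{equation}
Draw $Y_1,\dots,Y_M$ independently from $P_\theta$, and let
$\iota_t=\log(P_\theta(Y_t)/\bar P(Y_t))$. We claim that
\begin{equation}\label{eq:info}
 \Pr\Bigl[\sum_t\iota_t>\Lambda^7x\Bigr]\le2\Lambda^{-3}.
\end{equation}

For $1\le\lambda\le\delta^{-2}$, the definition of $\Gamma$ and \eqref{eq:eta}
give $h(\delta/\lambda)\le\Gamma(\delta/\lambda)(3\Lambda)^c\le2\cdot3^c\eta/\lambda$.
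Lemma~\ref{lem:amplify} with $\beta=\delta^3\le\eta/\lambda$ then gives
\begin{equation}\label{eq:tail}
 \Pr[\iota_t>12\Lambda\lambda]\le\Lambda\eta/\lambda
 \qquad(1\le\lambda\le\delta^{-2}).
\end{equation}
Let $\lambda_*=\Lambda^4x\le\delta^{-2}$. By \eqref{eq:tail}, all the $\iota_t$
are at most $12\Lambda\lambda_*$ except with probability $\Lambda^{-3}$. Let
$\zeta_t=\iota_t\,\ind[12\Lambda<\iota_t\le12\Lambda\lambda_*]$. Integrating
\eqref{eq:tail} gives
$\E\zeta_t\le12\Lambda^2\eta(1+\log\lambda_*)=O(\Lambda^3\eta)$.

For the smaller values we use $\xi_t=2(1-e^{-\iota_t/2})$. Given $\theta$, these
variables are independent, with mean $\dH(P_\theta,\bar P)^2$ and second moment
$4\dH(P_\theta,\bar P)^2$. Thus $\E|\sum_t\xi_t|\le x+2\sqrt x\le3x$ and
$\E\sum_t\xi_t^2=4x$. If $\iota_t\le1$, then $\iota_t\le\xi_t+\xi_t^2$. If
$1<\iota_t\le12\Lambda$, then $\xi_t\ge0.78$ and so
$\iota_t\le20\Lambda\xi_t^2$. Hence, when no $\iota_t$ exceeds
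$12\Lambda\lambda_*$,
\[
 \sum_t\iota_t\le\Bigl|\sum_t\xi_t\Bigr|+20\Lambda\sum_t\xi_t^2+\sum_t\zeta_t .
\]
The right side is nonnegative and has expectation $O(\Lambda^3x)$. Markov's
inequality proves \eqref{eq:info}.

\medskip
\noindent{\bf Step 4: Comparing the bounds.}
Consider the event that $\theta\in\mathcal G$, the learner has error at most
$\alpha$, and $\sum_t\iota_t\le\Lambda^7x$. Its probability is at least
$\Lambda^{-2}-3\Lambda^{-3}\ge\Lambda^{-3}$.

Compare this with the experiment in which the samples are drawn independently
from $\bar P$, and independently of $\theta$. The density of the true
experiment with respect to this one is $\exp(\sum_t\iota_t)$. In the second
experiment the hypothesis is independent of $\theta$, so \eqref{eq:ball}
applies. We obtain $\Lambda^{-3}\le\exp(\Lambda^7x-a^2/(\delta\Lambda^2))$.
By \eqref{eq:x},
\[
 \frac{a^2}{\delta\Lambda^2}\le2\Lambda^7x\le\frac{4Da^2\Lambda^{k+12}}{\eta}.
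\]
So $\eta\le4D\delta\Lambda^{c}$, which contradicts \eqref{eq:eta} when $C_0>8$.
\qed

\subsection{Proofs of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:time}}

Apply Lemma~\ref{lem:amplify} with $\delta=1$ and $\beta=1/\lambda$, where
$4\lambda\log(2\lambda)=t$. By Lemma~\ref{lem:hellinger}, the information of
every $1$-perturbation satisfies
\[
 \Pr[\iota>t]=O_k\bigl(D\log^{c+1}(t)/t\bigr)\qquad(t\ge3).
\]
The same bound holds for each $\iota_j$ of Lemma~\ref{lem:chain}. Let
$T=C(DL/\eps)^2$ for a large constant $C$ depending on $k$. Then no $\iota_j$
exceeds $T$, except with probability $\eps/4$. Integrating the tail bound gives
$\E[\iota_j\ind[0<\iota_j\le T]]=O_k(D\log^{c+2}T)$. By Markov's inequality,
$\sum_j\iota_j=O_k((DL/\eps)\log^{c+2}T)$ except with total probability
$\eps/2$. Lemma~\ref{lem:chain} now proves Theorem~\ref{thm:sharp}.

For the corollary, let $S$ be a set of at most $e^{w_f(\eps/20)}$ outcomes with
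$f(p)(S)\ge1-\eps/20$. The empirical distribution of $m$ samples has expected
error at most $\frac12\sqrt{|S|/m}+\eps/20$. For $m\ge100|S|/\eps^2$ its error
is therefore at most $\eps$ with probability $9/10$. The two running times
follow from Theorems~\ref{thm:width} and~\ref{thm:sharp}. \qed

\section{Constantly many samples do not imply polynomial time}\label{sec:lower}

We now prove Theorem~\ref{thm:lower}. The transformation takes
polylogarithmically many signed sums of the input, rounds them to a grid, and
hashes the result. If the grid is much coarser than the fluctuations of the
sums, the output is essentially fixed. If it is much finer, the output is
uniform. Only a grid of intermediate size gives a distribution that is hard to
learn. We use about $\log n/\log\log n$ grids and let the input select one of
them, in such a way that an intermediate grid is rarely selected.

\subsection{The transformation}

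We assume that $n$ is large in terms of $c$; for smaller $n$ we take $f$ to be
constant. Set
\[
 \ell=\lceil\log^cn\rceil,\qquad K=\lceil\log^{c+2}n\rceil,\qquad
 J=\Bigl\lfloor\frac{\log n}{200\log K}\Bigr\rfloor,\qquad
 b_j=\lceil n^{0.45}\rceil(JK^6)^j\quad(0\le j\le J).
\]
Then $\sqrt{\log n}\le J\le\log n$ and $b_J\le n^{0.49}$.

Choose $A\in\{-1,1\}^{K\times n}$ whose first row is all ones and whose columns
satisfy $|\langle a_i,a_{i'}\rangle|\le4\sqrt{K\log n}$ for $i\ne i'$. By
Hoeffding's inequality, random signs in the other rows achieve this.

For $z\in\R^K$ and $1\le j\le J$, let $E_j$ be the condition that $J$ divides
$\lfloor z_1/b_{j-1}\rfloor$. Define $\phi(z)$ as follows.
\begin{enumerate}
\item Select the largest $j$ for which $E_j$ holds. If there is none, output
$\bot$.
\item If some coordinate of $z$ is within $b_j/K^2$ of a multiple of $b_j$,
output $\bot$.
\item Otherwise output the \emph{label} $(j,\lfloor z/b_j\rfloor)$, where the
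floor is taken coordinatewise.
\end{enumerate}
Finally let $f(x)=\Ext(\phi(Ax))$, where $\Ext$ maps labels to $\{0,1\}^\ell$
and $\Ext(\bot)=\bot$. Write $U$ for the uniform distribution on
$\{0,1\}^\ell$ and $\delta_\bot$ for the point mass at $\bot$.

\begin{lemma}\label{lem:structure}
There is a map $\Ext$, computed by a circuit of size $\poly(n)$, such that the
following hold.
\begin{itemize}
\item[(a)] Every $f(p)$ is $O(1/J)$-close to a mixture of $U$, $\delta_\bot$
and three other point masses.
\item[(b)] There is a set of $\exp(O(K^2\log n))$ distributions such that every
$f(p)$ is $O(n^{-0.005})$-close to one of them.
\item[(c)] $f(\frac12,\dots,\frac12)$ is $o(1)$-close to $aU+(1-a)\delta_\bot$
for some $a\ge0.6$.
\end{itemize}
\end{lemma}

\subsection{Proof of Lemma~\ref{lem:structure}}

Let $v_i=p_i(1-p_i)$ and $\sigma^2=\sum_iv_i$. The vector $AX$ has mean
$\mu=Ap$ and covariance $\Sigma=\sum_iv_ia_ia_i^{\top}$. Each of its coordinates
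has variance $\sigma^2$.

\medskip
\noindent{\bf Small variance.}
Suppose that $\sigma<n^{0.44}$. By Chebyshev's inequality,
$\|AX-\mu\|_\infty\le n^{0.445}$ except with probability $Kn^{-0.01}$. On this
box $\lfloor z_1/b_0\rfloor$ takes at most two values, so at most two indices
are selected. Each of them gives at most one label, because points with
different labels of index $j$ differ by more than $2b_j/K^2\ge2b_0$ in some
coordinate. Thus $f(p)$ is $n^{-0.005}$-close to a distribution on $\bot$ and
two other points. This proves (a) for such $p$. Rounding the weights to
multiples of $1/n$ proves (b). From now on $\sigma\ge n^{0.44}$.

\medskip
\noindent{\bf Replacing $AX$ by a Gaussian.}
We use Yurinskii's coupling in the following form \cite[Chapter 10]{Pol02}. Let
$\xi_1,\dots,\xi_n$ be independent centered vectors in $\R^K$, let $t>0$, and
put $B=Kt^{-3}\sum_i\E\|\xi_i\|_2^3$. Then $\sum_i\xi_i$ can be coupled with a
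centered Gaussian of the same covariance so that their distance exceeds $3t$
with probability $O(B(1+|\log B|/K))$.

Take $\xi_i=(X_i-p_i)a_i$ and $t=n^{0.4}$, so that $B\le K^{5/2}n^{-0.2}$. We
get $Z\sim N(\mu,\Sigma)$ with $\|AX-Z\|_2\le3n^{0.4}$ except with probability
$n^{-0.09}$.

Each coordinate $Z_i$ has a unimodal density bounded by $1/\sigma$. So for
every period $b>0$ and every Borel set $I\subseteq[0,b)$ of length $|I|$,
\begin{equation}\label{eq:periodic}
 \bigl|\Pr[Z_i\bmod b\in I]-|I|/b\bigr|\le|I|/\sigma .
\end{equation}
The function $\phi$ is constant on each open cube of the grid of side $b_0$.
By \eqref{eq:periodic}, some coordinate of $Z$ is within $3n^{0.4}$ of a
multiple of $b_0$ with probability $O(Kn^{-0.04})$. Therefore
\begin{equation}\label{eq:gauss}
 \Pr[\phi(AX)\ne\phi(Z)]\le n^{-0.03}.
\end{equation}

Write $Z=\mu+\Sigma^{1/2}G$, and round the entries of $\mu$ and $\Sigma^{1/2}$
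to integers. These entries are at most $n$ in absolute value, so there are
$\exp(O(K^2\log n))$ possible results. Rounding moves each coordinate of $Z$ by
at most $1+\|G\|_1$, which is below $n^{0.4}$ except with probability
$O(Kn^{-0.4})$. As above, it changes $\phi(Z)$ with probability at most
$n^{-0.03}$. This proves (b), for any choice of $\Ext$.

\medskip
\noindent{\bf The three kinds of grid.}
Call an index $j$ \emph{coarse} if $b_j\ge K^4\sigma$, \emph{fine} if
$b_j\le\sigma/K$, and \emph{intermediate} otherwise.

Except with probability $1/K$, the point $Z$ lies in the box
$\|z-\mu\|_\infty\le K\sigma$. Each coarse index gives at most one label on this
box, since $b_j/K^2>K\sigma$. Let $j_0$ be the least coarse index, if there is
one. On the box $\lfloor z_1/b_{j_0}\rfloor$ takes at most two values, and it
determines $E_j$ for every $j>j_0$. So at most two indices above $j_0$ are
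selected there. In all, at most three labels of coarse index occur on the box.

There is at most one intermediate index $j$, because consecutive grid sizes
differ by a factor $JK^6$. It satisfies $b_{j-1}<\sigma/(JK^2)$. By
\eqref{eq:periodic} with period $Jb_{j-1}$, it is selected with probability at
most $\Pr[E_j]\le1/J+b_{j-1}/\sigma\le2/J$.

For the fine indices we need the conditions on $A$. We have $\tr\,\Sigma=K\sigma^2$
and
\[
 \tr\,\Sigma^2=\sum_{i,i'}v_iv_{i'}\langle a_i,a_{i'}\rangle^2
 \le16K\sigma^4\log n+K^2\sigma^2\le17K\sigma^4\log n .
\]
The eigenvalues of $\Sigma$ that are at least $\sigma^2/2$ sum to at least
$K\sigma^2/2$. By the Cauchy--Schwarz inequality there are at least
$r:=\lceil K/(68\log n)\rceil$ of them. The projections of $Z$ on the
corresponding eigenvectors are independent and have densities at most
$1/\sigma$. A cube of side $b_j$ projects to an interval of length at most
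$b_j\sqrt K$. So each label of fine index has probability at most
\[
 (b_j\sqrt K/\sigma)^r\le2^{-r}.
\]
Note that $r\ge\ell+5\log_2n$.

\medskip
\noindent{\bf Choosing the hash function.}
We extract from all these sources at once with a hash function of limited
independence, following Trevisan and Vadhan \cite{TV00}. It suffices to prove
(a) when all $p_i$ are multiples of $1/(2n^2)$, since rounding changes $f(p)$
by at most $1/n$. For such a $p$, let $\nu$ be the law of $\phi(Z)$ restricted
to the labels of fine index that occur as $\phi(Ax)$ for some $x$. By
\eqref{eq:gauss}, the labels that never occur have total probability at most
$n^{-0.03}$.

The labels that occur have names of $O(K\log n)$ bits. Choose $\Ext$ on them
from a $t$-wise independent family with $t=2n^2$, given by random polynomials
over a field of characteristic two. Such a map has a circuit of size
$\poly(n)$. For even $t\ge4$, a sum of $t$-wise independent $[0,1]$-valued
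variables with mean $m$ deviates from $m$ by at least $\Delta$ with probability
at most $8((tm+t^2)/\Delta^2)^{t/2}$ \cite{BR94}.

For $u\in\{0,1\}^\ell$, apply this to $2^r\nu(\Ext^{-1}(u))$, with
$m\le2^{r-\ell}$ and $\Delta=2^{r-\ell}/n$. The probability is at most
$8\cdot2^{-n^2}$. There are at most $(2n^2+1)^n2^\ell$ pairs $(p,u)$. So some
$\Ext$ maps every $\nu$ to within $\ell_1$-distance $1/n$ of the multiple of
$U$ with the same total mass. Together with the bounds for coarse and
intermediate indices, this proves (a).

\medskip
\noindent{\bf The uniform input.}
For $p=(\frac12,\dots,\frac12)$ we have $\sigma=\sqrt n/2$, so all indices are
fine. By \eqref{eq:periodic}, $Z_1\bmod b_J$ is $o(1)$-close to uniform. For a
uniform residue the conditions $E_j$ are independent and have probability $1/J$
each, since they concern different digits of $\lfloor z_1/b_0\rfloor$ in base
$JK^6$. So some index is selected with probability at least $1-1/e-o(1)$. The
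second step of $\phi$ outputs $\bot$ with probability at most
$JK(2/K^2+b_J/\sigma)=o(1)$. This proves (c). \qed

\subsection{Finishing the proof of Theorem~\ref{thm:lower}}

\noindent{\bf Part (i).}
By Lemma~\ref{lem:structure}(c), a set of mass $3/4$ under
$f(\frac12,\dots,\frac12)$ has at least $2^\ell/4$ elements. So
$w_f(1/4)=\Omega(\log^cn)$.

For use in part (ii), we give a learner for the larger family of distributions
$b\,f(p)+(1-b)\delta_\bot$ with $b\in[0,1]$. Properties (a) and (b) hold for
this family as well; for (b), round $b$ to a multiple of $1/n$. Let $C$ be a
large constant. There are three cases.
\begin{itemize}
\item Suppose that $\eps\ge C/J$. With probability $0.99$, a batch of
$O(1/\eps)$ samples contains each of the four points in (a) whose weight is at
least $\eps/100$. Form all mixtures of $U$ and at most four sampled points,
with weights that are multiples of $1/\lceil100/\eps\rceil$. One of these
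$\poly(1/\eps)$ candidates is $\eps/6$-close to the target. A tournament
finishes with $\tilde O(1/\eps^2)$ samples.
\item Suppose that $Cn^{-0.005}\le\eps<C/J$. A tournament on the set in (b)
uses $O(K^2\log n/\eps^2)$ samples. This is $(2/\eps)^{O(c)}$, because
$\log n\le J^2\le(C/\eps)^2$.
\item Suppose that $\eps<Cn^{-0.005}$. Then the generic bound
$\tilde O(n/\eps^2)$ is $\poly(1/\eps)$.
\end{itemize}

\noindent{\bf Part (ii).}
We attach a pseudorandom tag to the output, as in \cite{KMR94}. One-way
functions give pseudorandom functions $F_s:\{0,1\}^\ell\to\{0,1\}^n$ with keys
$s\in\{0,1\}^n$ \cite{HILL99,GGM86}. They also give a computationally hiding
commitment $\com(s;\rho)$ that determines $s$ uniquely: fix a good first
message in Naor's scheme \cite{Nao91}. Both primitives have subexponential
security if the one-way functions do.

The input of $f'$ consists of $x\in\{0,1\}^n$ and one block of $n$ bits for each
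bit of $(s,\rho)$. If every block is constant and $u=f(x)\ne\bot$, then $f'$
reads $(s,\rho)$ from the blocks and outputs
\[
 (\com(s;\rho),\,u,\,F_s(u)).
\]
Otherwise it outputs $\bot$. The input length is $n'=\poly(n)$.

We first bound the sample complexity. For $\eps<Cn^{-0.005}$ the generic bound
is again $\poly(1/\eps)$, so assume that $\eps$ is larger. For each block, the
probabilities of being all zeros and all ones have product at most $4^{-n}$.
One of them is therefore at most $2^{-n}$. So, except with probability
$n'2^{-n}$, a sample is either $\bot$ or is formed from one fixed pair
$(s,\rho)$. Its $u$-part, read as $\bot$ if the sample is $\bot$, has law
$b\,f(p)+(1-b)\delta_\bot$ for some $b$ and $p$.

The learner learns this law as in part (i), from $\poly(n)$ samples at most. It
recovers $s$ from the commitment by exhaustive search, and attaches the
commitment and the tags to its hypothesis. If it sees only $\bot$, it outputs
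$\delta_\bot$. Hence $m_{f'}(\eps)\le(2/\eps)^{O(c)}$.

Now let the blocks encode a fixed, randomly chosen pair $(s,\rho)$, and let $x$
be uniform. Samples can be simulated from $\com(s;\rho)$ and oracle access to
$F_s$. Suppose that a learner runs in time $T\le2^\ell/100$ and outputs a
$1/10$-accurate sampler with probability $9/10$. By
Lemma~\ref{lem:structure}(c), one draw from that sampler gives a correct pair
$(u,F_s(u))$ at an unqueried point $u$ with probability at least
\[
 0.9\,(0.6-0.01-0.1-o(1))\ge0.4 .
\]
This attack has size $\poly(T,n)$. By hiding, its success probability changes
negligibly if the commitment is replaced by a commitment to $0^n$. It then
contradicts the pseudorandomness of $F$. Polynomial security rules out
$T=\poly(n)$, and subexponential security rules out every $T\le2^\ell/100$.
Since $\log n'=\Theta(\log n)$, the theorem follows. \qed

\section{Complexity measures for a transformation}\label{sec:measures}

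\subsection{Censoring: proof of Theorem~\ref{thm:dim}}

We first bound the dimension. Since $f_\Omega=f$, the required bound on
$w_f(\eps)$ is Theorem~\ref{thm:width}. Fix a nonempty $S$, and take a maximal
family of distributions $f_S(p)$ at pairwise distance more than $\eps$. It is an
$\eps$-cover; let $N$ be its size. Run a learner of accuracy $\eps/2$ with
$m=m_f^*(\eps/2)$ samples. No hypothesis is $\eps/2$-close to two members of
the family. Sum the success probabilities over the family, and bound the
probability of each sequence of samples by $1$. This gives
$0.9N\le(|S|+1)^m$, so $N(f_S,\eps)\le(|S|+1)^{m+1}$. The first bound of the
theorem follows.

For the second bound, let $\alpha=\eps'$ and $d=\dim_f(\alpha)$. Fix $S$, and
let $P=f(p)$, so that the target is $f_S(p)$. We shrink $S$ to a small set that
retains most of its mass. The procedure uses advice from someone who knows $P$,
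and the learner later tries all possible advice. This way of using advice comes
from distribution compression schemes \cite{ABHLMP20}.

For $T\subseteq S$, let $\mathcal C(T)$ be a smallest set of vectors $q$ such
that the distributions $f_T(q)$ form an $\alpha$-cover. For each $q$, fix a set
$A_q$ of at most $e^d$ outcomes with $f(q)(A_q)\ge1-\alpha$. A round starts with
a set $T$ and a number $t\ge\log|\mathcal C(T)|$. Its list consists of the sets
$A_q\cap T$ for $q\in\mathcal C(T)$. Some member $A^*$ of the list satisfies
$P(T\setminus A^*)\le2\alpha$.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
{\sc One round}
\begin{enumerate}
\item Let $T'$ be the set of outcomes that lie in at least an $e^{-t/(2d)}$
fraction of the sets on the current list.
\item If the advice is ``stop,'' end the round and return $T'$.
\item Otherwise the advice points to a sample $y$ in a fresh batch of
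$b=\lceil\log(40dL)/\alpha\rceil$ samples. Delete from the list every set that
does not contain $y$, and return to Step~1.
\end{enumerate}
\end{minipage}}
\medskip

The correct advice is to stop if $P(A^*\setminus T')\le\alpha$, and otherwise to
point to a sample in $A^*\setminus T'$. In the second case the batch contains
such a sample except with probability $1/(40dL)$. Step~3 then keeps $A^*$ and
shrinks the list by a factor of more than $e^{t/(2d)}$. So it is executed fewer
than $2d$ times.

At the end of the round we have $T'\subseteq T$ and
$P(T\setminus T')\le3\alpha$. Counting incidences gives
$|T'|\le e^{d+t/(2d)}$. By the definition of $d$,
\[
 \log|\mathcal C(T')|\le d\log(|T'|+1)\le t/2+d(d+1).
\]
The next round uses $T'$ and this new value of $t$.

Start with $T=S$ and $t=n\log(2n/\alpha)\le2^L$, and perform $L$ rounds. With
probability at least $0.95$, the correct advice is available throughout. The
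final set $T$ then satisfies $P(S\setminus T)\le3\alpha L$ and
$\log|\mathcal C(T)|\le1+2d(d+1)$. For some $q\in\mathcal C(T)$, the
distribution $f_T(q)$ is within $\alpha+3\alpha L\le\eps/6$ of $f_S(p)$.

There are at most $(b+1)^{(2d+1)L}$ advice sequences. The learner draws $2dL$
batches and tries every sequence. It discards runs that empty the list or
exceed the bounds above, and holds a tournament on fresh samples among all the
resulting $f_T(q)$. The total number of samples is
\[
 2dLb+O\bigl((dL\log b+d^2)/\eps^2\bigr)=\tilde O(d^2L^2/\eps^2).
\]
This proves Theorem~\ref{thm:dim}. \qed

\subsection{Independent priors: proof of Theorem~\ref{thm:prior}}

The first bound follows by applying the minimum distance estimate to the
$e^{R_f(\eps)}$ candidates and averaging over the prior.

For the converse, fix an independent prior and let $m=\bar m_f(\eps/2)$. Take a
learner with $m$ samples and expected error at most $\eps/2$. By fixing its
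coins we may assume that it is deterministic.

Since the $p_i$ are independent, the marginal law of each sample is $f(\E p)$,
which is again a transformed product distribution. Put $\eta=\eps/(2m)$, and
choose a set $S$ of at most $e^{w_f(\eta)}$ outcomes with
$f(\E p)(S)\ge1-\eta$. All $m$ samples lie in $S$ except with probability
$\eps/2$. So the set of hypotheses that the learner outputs on $S^m$ has
expected distance at most $\eps$ from $f(p)$. Hence
\[
 R_f(\eps)\le1+m\,w_f(\eta).
\]
We have $m\le(2D/\eps)^c$. Inequality \eqref{eq:width}, applied at accuracy
$\eta$, gives $w_f(\eta)\le(DL/\eps)^{O(c^2)}$. This proves the theorem. \qed

\section{Conclusion and open problems}

A learner for a transformed product distribution must succeed for every bias
of the input bits. We have shown that this requirement alone ties the number of
likely outcomes, and hence the running time, to the sample complexity. Three
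questions remain.

\medskip
\noindent{\bf Polynomial time at the parametric rate?}
For $m_f(\eps)=\tilde O(1/\eps^2)$ and fixed $\eps$, Theorem~\ref{thm:sharp}
gives width $\log n\cdot\poly(\log\log n)$. Is the true bound $O(\log n)$? More
generally, which exponents of $1/\eps$ allow a separation as in
Theorem~\ref{thm:lower}?

\medskip
\noindent{\bf A measure for the uncensored worst case?}
Theorems~\ref{thm:dim} and~\ref{thm:prior} concern two variants of $m_f$, and
they do not distinguish constant from polylogarithmic sample complexity. A
necessary and sufficient condition for $m_f$ to be independent of $n$ is still
missing.

\medskip
\noindent{\bf Simple transformations?}
The transformation of Theorem~\ref{thm:lower} uses rounding and hashing. If $f$
is a polynomial of constant degree and $m_f(\eps)=\poly(1/\eps)$, is there one
algorithm that uses $\poly(1/\eps)$ samples and runs in time $\poly(n,1/\eps)$?

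\appendix

\section{Proof of Observation~\ref{obs:local}: local transformations}
\label{ap:local}

The proof combines the argument of Kearns et al.\ \cite{KMR94} with the
randomized encodings of Applebaum, Ishai and Kushilevitz \cite{AIK06}. The
latter show that every $g$ in $NC^1$ has a polynomial-size encoding
$\hat g(x;r)$, each of whose output bits depends on at most four input bits,
with two properties. One can efficiently compute $g(x)$ from $\hat g(x;r)$. One
can also efficiently sample the law of $\hat g(x;r)$, for uniform $r$, from
$g(x)$ alone.

Let $g(s,u)=(u,F_s(u))$, where $F$ is a pseudorandom function in $NC^1$ whose
key, input and output have the same length. Take $f=\hat g$, padded to equal
input and output length. Let the target fix the bits of a random key $s$ and
make $u$ and $r$ uniform. Its samples can be simulated with oracle access to
$F_s$. Suppose that a polynomial-time learner outputs a $1/10$-accurate sampler
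with probability $9/10$. Decoding one draw from that sampler gives
$(u,F_s(u))$ at an unqueried point $u$ with probability at least $0.81-o(1)$.
This contradicts the pseudorandomness of $F$. \qed

\end{document}
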